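# A STRATIFICATION OF SEMIDEFINITE PROGRAMS: NONSINGULARITY AND STABILITY ALONG STRATA WITHOUT CONSTRAINT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Sun proved that a Karush-Kuhn-Tucker (KKT) point of a semidefinite program is strongly regular exactly when the primal and dual constraint nondegeneracies hold. We ask what regularity is left when they fail, assuming only that the equality constraints are linearly independent and that a KKT point exists. We partition all such programs of a given size into finitely many injectively immersed analytic manifolds, list these strata, and compute their codimensions. Locally, a stratum consists of the data for which a system of cubic equations with injective Jacobian is solvable. Along it, a maximally complementary KKT point is analytic in the data, and the KKT set obeys a Lipschitz estimate on bounded sets. We draw two consequences. First, the feasible systems of singularity degree greater than $k$ have codimension at least $k^3/12$, and no bound independent of the size has a higher order. Second, for each fixed program, a KKT point and the optimal faces can be recovered with error $O(\delta)$ from data with a known and sufficiently small error bound $\delta$.

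**Key words.** Semidefinite programming, degeneracy, strong regularity, stratification, singularity degree, inexact data

**AMS subject classifications.** 90C22, 90C31, 14P10, 65K05

## 1. Introduction.

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with the Frobenius inner product. We consider the semidefinite programming (SDP) problem

$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\}, \tag{1.1}$$

where $(\mathcal AX)_k=\langle A_k,X\rangle$ for $k=1,\dots,m$, together with its dual

$$\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}. \tag{1.2}$$

Write $d=(\mathcal A,b,C)$ for the data, and $\mathrm{KKT}(d)$ for the set of all $Z=(X,y,S)$ such that

$$\mathcal AX=b,\qquad \mathcal A^*y+S=C,\qquad X\succeq0,\quad S\succeq0,\quad\langle X,S\rangle=0. \tag{1.3}$$

We call $d$ *solvable* if $\mathcal A$ is onto and $\mathrm{KKT}(d)\ne\emptyset$.

Chan and Sun [7] showed that three properties of a KKT point are equivalent: Robinson's strong regularity [20], the nonsingularity of the generalized Jacobians of the nonsmooth form of (1.3), and the primal and dual constraint nondegeneracies. Their analysis rests on the partition $(\alpha,\beta,\gamma)$ of the eigenvalues of $X-S$ into positive, zero and negative ones.

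Without nondegeneracy, the solution can be very unstable. Following Sturm [22], take $C=0$ and the constraints

$$X_{11}=1,\qquad X_{ii}=X_{1,i+1}\quad(1<i<n),\qquad X_{nn}=0. \tag{1.4}$$

The only feasible matrix has $X_{12}=0$. If the last constraint becomes $X_{nn}=\delta>0$ and the objective becomes $-\delta X_{12}$, then every optimal matrix has $X_{12}=\delta^{2^{1-n}}$. If it becomes $X_{nn}=-\delta$, the problem is infeasible.

Multiple roots of polynomials are unstable in a similar way. Kahan [13] observed that they are nevertheless stable under perturbations that preserve the multiplicities. This suggests the following question.

*Is every solvable SDP problem, however degenerate, regular relative to the problems that are degenerate in the same way?*

Our first objective is to find the right meaning of "in the same way" and to answer the question affirmatively. The partition $(\alpha,\beta,\gamma)$ is too coarse for this purpose: Example 3.5 gives a family whose KKT points are unique, have constant ranks, and are not Lipschitz in the data. We refine the partition by giving a weight in $[0,1]$ to each row of $X$ and to each constraint. These weights form the *type* of the problem.

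We determine all the types that occur. We show that the problems of one type form an injectively immersed analytic manifold, called a stratum, whose codimension is given by a closed formula. Along a stratum, a maximally complementary KKT point is analytic in the data and the KKT set is Lipschitz on bounded sets. The key step is that a system of cubic equations in $O(n^2+m^2)$ unknowns, which brings the problem to a normal form, always has an injective Jacobian there.

Our second objective is to apply this structure. We prove that feasible systems with independent constraints and singularity degree greater than $k$ have codimension at least $k^3/12$, whatever their size. We also give an algorithm that recovers a KKT point of any fixed solvable problem with error $O(\delta)$, from data with a known and sufficiently small error bound $\delta$. The algorithm is not told the type. The constants depend on the problem, and we make no complexity claim.

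The closest earlier results are the following.

- Bao, Ding, Feng and Li [3] stratify the primal-dual space of a nonlinear SDP problem by inertia. They characterize regularity along a stratum through a weak second order condition and a weak constraint qualification. These conditions can fail. For linear SDP problems, our strata in the data space need no such condition.
- Pataki [18] parametrizes the problems that lack strict complementarity by a normal form built from facial reduction sequences. Our normal form is different. Its flag is unique and is a nonsingular solution of its defining equations.
- Kolmogorov, Naldi and Zapata [16] construct a polynomial system in which a maximum rank feasible matrix is an isolated real solution. They note that Newton's method may converge slowly or diverge on it.
- One-parameter families are studied in [5, 17], and the backward stability of a facial reduction step in [8].

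General semialgebraic geometry [6] provides some finite partition of the data on whose pieces a KKT point can be selected analytically. It does not identify the pieces, their dimensions, or nonsingular equations for them.

Several of our tools are borrowed. Blockwise scaling of the central path appears in [9, 11], and its Puiseux expansion for a fixed problem is studied in [4]. The lowest degree argument in Proposition 3.1 is adapted from the theory of unstable vectors of Kempf [14], Hesselink [12] and Kirwan [15]. The codimension count is modeled on that of Arnold [2] for Jordan forms. Zeng [24] used the Gauss-Newton method on Kahan's manifolds to compute multiple roots.

Section 2 constructs the normal form and lists the types. Section 3 proves the nonsingularity result and the main theorem. Sections 4 and 5 contain the two applications, and Section 6 concludes the paper.

## 2. Normal Forms.

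Let $\mathcal D$ be the linear space of all data, and let $N=n(n+1)/2$. A *transformation* is a triple $g=(P,U,z)$, where $P\in\Re^{n\times n}$ and $U\in\Re^{m\times m}$ are invertible and $z\in\Re^m$. It sends $d$ to $d^g=(\mathcal A',b',C')$, where

$$A'_k=\sum_lU_{lk}P^TA_lP,\qquad b'=U^Tb,\qquad C'=P^T(C-\mathcal A^*z)P.$$

The transformations form a group acting linearly on $\mathcal D$, with $(d^{g})^{g'}=d^{gg'}$. The KKT points of $d$ and $d^g$ correspond through

$$X=PX'P^T,\qquad y=z+Uy',\qquad S=P^{-T}S'P^{-1}. \tag{2.1}$$

We call $d$ *strictly feasible* if $\mathcal A$ is onto and both (1.1) and (1.2) have positive definite feasible matrices. Such data form an open set. They have a unique feasible triple with $XS=I$, which we call the *center*, and the Jacobian of its defining equations is nonsingular; see [23]. The center is therefore analytic in the data.

For $\mu>0$, let $Z(d,\mu)$ denote the solution of

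$$\mathcal A(X-\mu I)=b,\qquad\mathcal A^*y+S=C+\mu I,\qquad XS=\mu I,\quad X\succ0. \tag{2.2}$$

It exists and is unique whenever $(\mathcal A,b+\mu\mathcal AI,C+\mu I)$ is strictly feasible. For solvable $d$ this holds for every $\mu>0$. If $\overline Z\in\mathrm{KKT}(d)$, then $X-\overline X-\mu I$ is orthogonal to $S-\overline S-\mu I$, which gives

$$\langle X,\overline S\rangle+\langle\overline X,S\rangle+\mu\operatorname{tr}(X+S)=\mu\big(n+n\mu+\operatorname{tr}(\overline X+\overline S)\big). \tag{2.3}$$

In particular, the path is bounded for $\mu\le1$. We also use the positive definite matrix $B=B(d,\mu)$ with entries $B_{kl}=\langle A_k,XA_lX\rangle$. Differentiating (2.2) shows that $\partial y/\partial b=\mu B^{-1}$.

Let $\tau=(w,a)$, where $w\in[0,1]^n$ and $a\in[0,1]^m$ have nondecreasing entries. Put

$$\alpha=\{i:w_i=0\},\qquad\beta=\{i:0<w_i<1\},\qquad\gamma=\{i:w_i=1\}.$$

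The values $w_i$ with $i\in\beta$ are the *fractional weights*. The position $(i,j)$ has *level* $\ell_{ij}=(w_i+w_j)/2$. Let $E_s\subseteq\mathcal S^n$ consist of the matrices supported on level $s$, and let $\pi_s$ be the orthogonal projector onto $E_s$. The symbols $E_{\ge s}$ and $\pi_{<s}$ denote the corresponding sums. We write

$$\nu_s=\#\{i:w_i=s\},\qquad n_s=\dim E_s,\qquad m_s=\#\{k:a_k=s\},\qquad f_s=n_s-m_s.$$

Assign degrees to the coordinates of $\mathcal D$ by

$$\deg(A_k)_{ij}=\ell_{ij}-a_k,\qquad\deg b_k=-a_k,\qquad\deg C_{ij}=\ell_{ij}-1. \tag{2.4}$$

Then $\mathcal D=\mathcal D_-\oplus\mathcal D_+$, where $\mathcal D_-$ carries the negative degrees and $\mathcal D_+$ the nonnegative ones. Let $\Pi_-$ and $\Pi_+$ be the two projectors. Thus $d\in\mathcal D_+$ means that $A_k\in E_{\ge a_k}$ for all $k$, that $b_k=0$ whenever $a_k>0$, and that $C\in E_1$. The part of degree zero of such data is $d^0=(\mathcal A^0,b,C)$, where $A^0_k=\pi_{a_k}A_k$.

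**DEFINITION 2.1.** *We say that $d$ is a normal form of type $\tau$ if $d\in\mathcal D_+$ and the following hold.*

(N1) *The matrices $A^0_1,\dots,A^0_m$ are linearly independent.*

(N2) *Some $X$ with $\mathcal A^0X=b$ has a positive definite principal submatrix on $\alpha\cup\beta$.*

(N3) *Some $S=C-(\mathcal A^0)^*y$ has a positive definite principal submatrix on $\beta\cup\gamma$.*

When $\beta=\emptyset$, conditions (N2) and (N3) express strict complementarity. The normal forms of type $\tau$ make up an open subset of $\mathcal D_+$. By considering the least $a_k$ with $u_k\ne0$, we see from (N1) that a normal form satisfies

$$\mathcal A^*u\in E_{\ge s}\iff u_k=0\ \text{ whenever }a_k<s. \tag{2.5}$$

We first list the possible types. The midpoint condition below is the one that defines Reznick's mediated sets [19].

**PROPOSITION 2.2.** *A normal form of type $\tau$ exists if and only if*

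(T1) *$m_s\le n_s$ for every $s$, and*

(T2) *every fractional weight $s$ is the midpoint of two distinct values of $w$ and satisfies $0<m_s<n_s$.*

*In this case there is a positive integer $q\le2^n$ such that all $qw_i/2$ and $qa_k$ are integers. In particular, there are finitely many types for given $n$ and $m$.*

*Proof.* Let $d$ be a normal form. Then (N1) gives (T1). Take $X$ and $S$ from (N2) and (N3), and let $s$ be a fractional weight. The matrix $\pi_sS$ lies in the span of $\{A^0_k:a_k=s\}$, and $\pi_sX$ is orthogonal to this span. Both matrices have a positive definite block on $\{i:w_i=s\}$, so $0<m_s<n_s$. Since they are orthogonal, level $s$ contains a position outside this block. This proves (T2).

Conversely, assume (T1) and (T2). For each fractional weight $s$, choose $i,j$ with $w_i<w_j$ and $\ell_{ij}=s$, and put $H_s=e_ie_j^T+e_je_i^T$. Fix $\epsilon>0$ such that $X=I+\epsilon\sum_sH_s\succ0$. For $\lambda>0$ define

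$$\Gamma=\operatorname{diag}\big(\exp(\lambda w_i^2)\big),\qquad\epsilon_s=\frac{\nu_s}{2\epsilon}\exp\big(-\lambda(w_i-w_j)^2/2\big),\qquad S=\Gamma\Big(I-\sum_s\epsilon_sH_s\Big)\Gamma,$$

where $\epsilon_s$ uses the pair chosen for $s$. For large $\lambda$ we have $S\succ0$. The choice of $\epsilon_s$ gives $\langle\pi_sX,\pi_sS\rangle=0$ at each fractional weight. Both components vanish at the other levels in $(0,1)$.

For every $s$, let $\{A_k:a_k=s\}$ be a basis of an $m_s$-dimensional subspace of $E_s$. At a fractional weight, choose this subspace to contain $\pi_sS$ and to be orthogonal to $\pi_sX$, as (T2) permits. Put $b=\mathcal A\pi_0X$ and $C=\pi_1S$. Then $X-\pi_1X$ and $S-\pi_0S$ verify (N2) and (N3).

Finally, let $h$ be the number of distinct fractional weights. If $h=0$, take $q=2$. Otherwise (T2) forces both $0$ and $1$ to be weights, so $h\le n-2$. The midpoint relations form a linear system for the fractional weights, with an integer right hand side and a matrix $2I-T$, where $T$ has entries $0$ and $1$.

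The matrix $T/2$ describes a random walk that is absorbed at $0$ or $1$. Its spectral radius is less than one, because repeated upward steps reach $1$. Hence

$$\log\det(I-T/2)=-\sum_{j\ge1}\operatorname{tr}\big((T/2)^j\big)/j\le0.$$

By Cramer's rule, $q=2\det(2I-T)\le2^{h+1}$ makes all $qw_i/2$ integers. Each $a_k$ is a level by (T1), so $qa_k$ is an integer too. □

Next we relate normal forms to the path (2.2). Fix $\tau$ and $g$, and put

$$D=\operatorname{diag}(\mu^{w_i/2}),\qquad\Delta=\operatorname{diag}(\mu^{a_k}),\qquad J=P^{-1}P^{-T},\qquad K=P^TP.$$

For any $d\in\mathcal D$, let $(\mathcal A_\mu,b_\mu,C_\mu)$ be obtained from $d^g$ by multiplying each coordinate of degree $\sigma$ by $\mu^\sigma$. After (2.1), substitute

$$X'=D\widehat XD,\qquad y'=\mu\Delta^{-1}\hat y,\qquad S'=\mu D^{-1}\widehat SD^{-1}. \tag{2.6}$$

Then (2.2) says exactly that $(\widehat X,\hat y,\widehat S)$ is the center of

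$$\big(\mathcal A_\mu,\ \ b_\mu+\mathcal A_\mu(\mu D^{-1}JD^{-1}),\ \ C_\mu+DKD\big). \tag{2.7}$$

Suppose that $d^g\in\mathcal D_+$, with degree zero part $(\mathcal A^0,b',C')$. As $\mu\downarrow0$, the data (2.7) then converge to

$$\big(\mathcal A^0,\ \ b'+\mathcal A^0\pi_1J,\ \ C'+\pi_0K\big). \tag{2.8}$$

Below, $M\asymp M'$ means that $c^{-1}M'\preceq M\preceq cM'$ for some $c>0$ and all small $\mu$.

**PROPOSITION 2.3.** *Let $d$ and $g$ depend analytically on a parameter vector $p$ near $0$, and suppose that $d^g$ is always a normal form of type $\tau$. Let $q$ be as in Proposition 2.2. Then $d$ is solvable, and the following hold.*

(a) *The functions $Z(d,t^q)$ and $t^{2q}B(d,t^q)^{-1}$ extend analytically to a neighborhood of $(p,t)=(0,0)$. In particular, $Z^*(d):=\lim_{\mu\downarrow0}Z(d,\mu)$ is a KKT point that is analytic in $p$.*

(b) *For fixed $p$, we have $X(d,\mu)\asymp PD^2P^T$ and $U^TB(d,\mu)U\asymp\Delta^2$.*

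(c) *The KKT points of $d^g$ are the solutions of*

$$\begin{aligned}&X'\in E_0,\qquad \langle A'_k,X'\rangle=b'_k\ \ (a_k=0),\qquad X'\succeq0,\\ &y'_k=0\ \ (a_k<1),\qquad S'=C'-(\mathcal A')^*y'\succeq0.\end{aligned} \tag{2.9}$$

*The one corresponding to $Z^*(d)$ has $X'_{\alpha\alpha}\succ0$ and $S'_{\gamma\gamma}\succ0$. Thus $Z^*(d)$ is maximally complementary, and $\dim\mathrm{KKT}(d)=f_0+m_1$.*

*Proof.* We first show that (2.8) is strictly feasible. Take $X$ from (N2). For $r>0$, the matrix $X_r=\sum_sr^s\pi_sX$ also satisfies $\mathcal A^0X_r=b'$. Moreover, $X_r+\pi_1J$ is congruent to $X+r^{-1}\pi_1J$. The latter is positive definite for small $r$, by a Schur complement argument. For the dual, use $\sum_sr^{1-s}\pi_sS+\pi_0K$ with $S$ from (N3).

With $\mu=t^q$, the data (2.7) are analytic in $(p,t)$. Hence so is their center near $t=0$, and by (2.6) so is $Z(d,t^q)$. Its value at $t=0$ satisfies (1.3). Furthermore, $U^TBU=\Delta\widehat B\Delta$, where $\widehat B$ is formed from $\mathcal A_\mu$ and $\widehat X$ as $B$ is from $\mathcal A$ and $X$. Both $\widehat X$ and $\widehat B$ are positive definite at $t=0$. This proves (a) and (b).

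Every solution of (2.9) has $S'\in E_1$ and satisfies the remaining primal constraints, so it is a KKT point. Conversely, let $\overline Z\in\mathrm{KKT}(d^g)$. Apply (2.3) and (b) to $d^g$ with the identity transformation. We obtain

$$\sum_i\overline X_{ii}\,\mu^{1-w_i}+\sum_i\overline S_{ii}\,\mu^{w_i}=O(\mu).$$

Hence $\overline X\in E_0$ and $\overline S\in E_1$, and (2.5) gives the condition on $\bar y$. Finally, the limits of $X'$ and $S'$ in (2.6) are $\pi_0\widehat X$ and $\pi_1\widehat S$, evaluated at $t=0$. These have the stated positive definite blocks, and the dimension follows from (2.9) and (N1). □

The converse may be viewed as a graded form of the Goldman-Tucker theorem [10].

**PROPOSITION 2.4.** *If $d$ is solvable, then $d^g$ is a normal form for some $g=(P,U,y^*)$, where $P$ and $U$ are orthogonal and $y^*=\lim_{\mu\downarrow0}y(d,\mu)$.*

*Proof.* Let $X=RR^T$ be the Cholesky factorization along the path, and let a dot denote $\mu\,\partial/\partial\mu$. Put $H=R^{-1}\dot XR^{-T}$. From $S=\mu X^{-1}$ we get $\mu^{-1}R^T\dot SR=I-H$. Since $\dot X-\mu I$ and $\dot S-\mu I$ are orthogonal,

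$$\langle H-\mu R^{-1}R^{-T},\ I-H-R^TR\rangle=0.$$

The matrices $\mu R^{-1}R^{-T}$ and $R^TR$ have the eigenvalues of $S$ and $X$, respectively, so they are bounded. Therefore $H$ is bounded as $\mu\downarrow0$. The matrix $R^{-1}\dot R$ is lower triangular with symmetric part $H/2$, so it is bounded as well.

The function $R$ is bounded and semialgebraic. By Puiseux's theorem, it is analytic at $t=0$ in the variable $t=\mu^{1/\rho}$ for some integer $\rho\ge1$. Then $R^{-1}\dot R$ is meromorphic and bounded, and hence analytic.

Let $\mathcal O$ be the ring of convergent real power series in $t$, and let $L=R\mathcal O^n\subseteq\mathcal O^n$. By the product rule, $L$ is invariant under $t\,\partial/\partial t$. It also contains $t^r\mathcal O^n$ for some $r$. On $\mathcal O^n/t^r\mathcal O^n$, the operator $t\,\partial/\partial t$ is diagonalizable with eigenspaces $t^j\Re^n$. It follows that $L$ contains each Taylor term of each of its elements.

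Choose an orthonormal basis adapted to the increasing subspaces $\{v:t^jv\in L\}$, and let $P$ have this basis as its columns. Then $L=P\operatorname{diag}(t^{r_i})\mathcal O^n$ for some integers $0\le r_1\le\dots\le r_n$. With $w_i=2r_i/\rho$, this means that

$$R=PD\,T(t),\qquad T\text{ analytic},\quad T(0)\text{ invertible}.$$

Thus $\widehat X=TT^T$ and $\widehat S=\widehat X^{-1}$ have positive definite limits. The boundedness of $S$ gives $w_i\le1$. Since $\mathcal A^*$ is injective, the whole path converges to a KKT point $(X^*,y^*,S^*)$. By (2.6), $P^TX^*P\in E_0$ and $P^TS^*P\in E_1$.

As $s$ runs through the levels, the subspaces $\{u:P^T(\mathcal A^*u)P\in E_{\ge s}\}$ decrease. Let the columns of $U$ be an orthonormal basis adapted to them. Let $a_k$ be the largest level whose subspace contains the $k$th column, and order the columns so that $a$ is nondecreasing.

For $g=(P,U,y^*)$ we then have $A'_k\in E_{\ge a_k}$. A linear dependence among the $\pi_sA'_k$ with $a_k=s$ would contradict the choice of basis or the injectivity of $\mathcal A^*$. So (N1) holds. Also $C'=P^TS^*P\in E_1$, and $b'_k=\langle A'_k,P^TX^*P\rangle=0$ when $a_k>0$. Hence $d^g\in\mathcal D_+$.

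Now let $\mu\downarrow0$ in the feasibility equations of (2.7), where $J=K=I$. The vector $\hat y$ converges by (N1). The limits of $\widehat X-\pi_1I$ and $\widehat S-\pi_0I$ verify (N2) and (N3). □

Let $g$ be any transformation that brings $d$ to a normal form, and define

$$\mathcal F_s=\operatorname{span}\{Pe_i:w_i\le s\},\qquad\mathcal G_s=\operatorname{span}\{Ue_k:a_k\ge s\}.$$

Proposition 2.3(b) shows that, along the path,

$$\begin{aligned}\mathcal F_s&=\{v:v^TSv=O(\mu^{1-s})\},&\mathcal F_s^\perp&=\{v:v^TXv=o(\mu^s)\},\\ \mathcal G_s&=\{u:u^TBu=O(\mu^{2s})\},&\mathcal G_s^\perp&=\{u:\mu^2u^TB^{-1}u=o(\mu^{2-2s})\}.\end{aligned} \tag{2.10}$$

So these subspaces, and with them $\tau$, depend only on $d$. We call $\tau$ the *type* of $d$ and $\mathcal F(d)=(\mathcal F_s)_s$ its *flag*. A transformation preserves the type and replaces the flag by its image under $P^{-1}$. By Proposition 2.3(c), the flag determines the minimal faces that contain the primal and the dual optimal matrices. We measure distances between flags through their orthogonal projectors.

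The *stratum* $\Sigma_\tau$ is the set of all solvable data of type $\tau$. It is semialgebraic by the Tarski-Seidenberg theorem, and Proposition 2.2 says exactly when it is nonempty.

## 3. Nonsingularity and Equivalent Conditions.

Fix a type $\tau$. Let $\mathcal N$ be the linear space of all $\zeta=(\xi,\eta,z)\in\Re^{n\times n}\times\Re^{m\times m}\times\Re^m$ such that

$$\xi_{ij}=0\ \text{ unless }w_i>w_j,\qquad\eta_{lk}=0\ \text{ unless }a_l<a_k,\qquad z_l=0\ \text{ unless }a_l<1.$$

The matrices $\xi$ and $\eta$ are nilpotent, so $g(\zeta)=(I+\xi,I+\eta,z)$ is a transformation. In place of the nonsmooth KKT equation of [7], we use

$$\Psi(\zeta,d):=\Pi_-\big(d^{g(\zeta)}\big)=0. \tag{3.1}$$

This system is linear in $d$ and at most cubic in $\zeta$. It is overdetermined in general.

**PROPOSITION 3.1.** *If $d$ is a normal form of type $\tau$, then the Jacobian $\Psi'_\zeta(0,d):\mathcal N\to\mathcal D_-$ is injective.*

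*Proof.* We have $\Psi'_\zeta(0,d)\zeta=\Pi_-(\zeta\cdot d)$, where $\zeta\cdot d\in\mathcal D$ has the components

$$\xi^TA_k+A_k\xi+\sum_l\eta_{lk}A_l,\qquad\eta^Tb,\qquad\xi^TC+C\xi-\mathcal A^*z. \tag{3.2}$$

Give $\xi_{ij}$, $\eta_{lk}$ and $z_l$ the degrees $(w_j-w_i)/2$, $a_l-a_k$ and $a_l-1$, respectively. All degrees that occur in $\mathcal N$ are negative. By (2.4), degrees add in the bilinear expression (3.2).

Suppose that $\Pi_-(\zeta\cdot d)=0$ for some $\zeta\ne0$. Let $\zeta_\sigma$ be the nonzero homogeneous part of $\zeta$ of lowest degree $\sigma$. The part of $\zeta\cdot d$ of degree $\sigma$ is $\zeta_\sigma\cdot d^0$. Replacing $\zeta$ by $\zeta_\sigma$, we may thus assume that $\zeta\cdot d^0=0$.

Let $(\widehat X,\hat y,\widehat S)$ be the center of $(\mathcal A^0,\tilde b,\widetilde C)$, where $\tilde b=b+\mathcal A^0\pi_1I$ and $\widetilde C=C+\pi_0I$. It exists by the proof of Proposition 2.3. The rows of $\eta$ with $a_l=1$ vanish, and so do the rows of $\xi$ indexed by $\alpha$. Consequently,

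$$\eta^T\tilde b=\eta^Tb=0,\qquad\xi^T\widetilde C+\widetilde C\xi=\xi^TC+C\xi=(\mathcal A^0)^*z.$$

Put $H=\xi\widehat X+\widehat X\xi^T$. By (3.2),

$$\langle A^0_k,H\rangle=\langle\xi^TA^0_k+A^0_k\xi,\widehat X\rangle=-(\eta^T\tilde b)_k=0.$$

Since $\widehat S=\widehat X^{-1}=\widetilde C-(\mathcal A^0)^*\hat y$, we also have

$$\widehat SH\widehat S=\widehat S\xi+\xi^T\widehat S=(\mathcal A^0)^*(z+\eta\hat y).$$

Hence $\langle H,\widehat SH\widehat S\rangle=0$, which gives $H=0$. The matrix $\widehat X^{-1/2}\xi\widehat X^{1/2}$ is then both skew-symmetric and nilpotent, so $\xi=0$. Now (3.2) and (N1) give $\eta=0$ and $z=0$, a contradiction. □

The next lemma shows that (3.1) captures all nearby problems with the same type and a nearby flag.

**LEMMA 3.2.** *Let $\bar d$ be a normal form of type $\tau$. Suppose that $d_j\in\Sigma_\tau$, $d_j\to\bar d$ and $\mathcal F(d_j)\to\mathcal F(\bar d)$. Then there exist $\zeta_j\to0$ with $\Psi(\zeta_j,d_j)=0$ for all large $j$.*

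*Proof.* We suppress the index $j$. Since $\mathcal F(\bar d)$ is the coordinate flag, $\mathcal F(d)=(I+\xi)\mathcal F(\bar d)$ for some $\xi\to0$ with the pattern required in $\mathcal N$. Let $(P,U,z^\circ)$ bring $d$ to a normal form. Then $(I+\xi)^{-1}P$ preserves the coordinate flag, so congruence by this matrix maps each $E_{\ge s}$ onto itself.

Define $\mathcal Lu=(I+\xi)^T(\mathcal A^*u)(I+\xi)$ and $C_\xi=(I+\xi)^TC(I+\xi)$. It follows that

$$\mathcal L\mathcal G_s\subseteq E_{\ge s},\qquad C_\xi-\mathcal Lz^\circ\in E_1,\qquad b\perp\mathcal G_s\ \ (s>0). \tag{3.3}$$

Let $V_s=\operatorname{span}\{e_l:a_l<s\}$. By (2.5), the map $\pi_{<s}\bar{\mathcal A}^*$ is injective on $V_s$. So for large $j$, the map $\pi_{<s}\mathcal L$ is uniformly bounded below on $V_s$. It vanishes on $\mathcal G_s$, and counting dimensions gives $\Re^m=V_s\oplus\mathcal G_s$.

For $s=a_k$, choose $\eta e_k\in V_s$ such that $e_k+\eta e_k\in\mathcal G_s$. Also choose $z\in V_1\cap(z^\circ+\mathcal G_1)$. By (3.3), the triple $\zeta=(\xi,\eta,z)$ solves (3.1). Finally,

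$$\pi_{<a_k}\mathcal L\eta e_k=-\pi_{<a_k}\mathcal Le_k\to0,\qquad\pi_{<1}\mathcal Lz=\pi_{<1}C_\xi\to0,$$

so $\eta\to0$ and $z\to0$. □

We can now answer the question posed in the introduction.

**THEOREM 3.3.** *Let $\bar d$ be solvable, of type $\tau$. There is an analytic submanifold $\mathcal M$ of $\mathcal D$, with $\bar d\in\mathcal M\subseteq\Sigma_\tau$, whose codimension is*

$$c(\tau)=\sum_{0<s<1}\frac{\nu_s(\nu_s+1)}2+(f_0+m_1)+\sum_{s<s'}f_s\,m_{s'} \tag{3.4}$$

*and which has the following properties.*

(a) *The flag $\mathcal F(d)$ and the maximally complementary KKT point $Z^*(d)$ are analytic on $\mathcal M$. Every $d\in\Sigma_\tau$ with $(d,\mathcal F(d))$ sufficiently close to $(\bar d,\mathcal F(\bar d))$ lies in $\mathcal M$.*

(b) *There is a constant $\kappa$ such that, for all $d_1,d_2\in\mathcal M$ and $Z\in\mathrm{KKT}(d_1)$,*

$$\operatorname{dist}\big(Z,\mathrm{KKT}(d_2)\big)\le\kappa(1+\|Z\|)^2\|d_1-d_2\|. \tag{3.5}$$

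*If $\bar d$ has a unique KKT point, then so does every $d\in\mathcal M$.*

(c) *For an analytic family $d(p)$ of solvable data with $d(0)=\bar d$, the following are equivalent:*

(i) *$d(p)\in\mathcal M$ for all $p$ near $0$.*

(ii) *The type of $d(p)$ is constant near $0$, and its flag is continuous at $0$.*

(iii) *For some integer $\rho\ge1$, the functions $Z(d(p),t^\rho)$ and $t^{2\rho}B(d(p),t^\rho)^{-1}$ extend analytically to a neighborhood of $(p,t)=(0,0)$.*

*Proof.* Transformations with orthogonal $P$ and $U$ respect the path (2.2). By Proposition 2.4, we may therefore assume that $\bar d$ is a normal form. Consider the map

$$\Theta:\mathcal N\times\mathcal D_+\to\mathcal D,\qquad\Theta(\zeta,d')=(d')^{g(\zeta)^{-1}}.$$

Its derivative at $(0,\bar d)$ sends $(\zeta,d')$ to $d'-\zeta\cdot\bar d$, and is injective by Proposition 3.1. Hence $\Theta$ is an analytic bi-Lipschitz embedding on a small neighborhood of $(0,\bar d)$, in which every $d'$ is a normal form. Let $\mathcal M$ be the image of this neighborhood. Near $\bar d$, it consists of the data for which (3.1) has a small solution.

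The codimension of $\mathcal M$ is $\dim\mathcal D_--\dim\mathcal N$, where

$$\begin{aligned}\dim\mathcal D_-&=\sum_{s<s'}n_sm_{s'}+(m-m_0)+(N-n_1),\\ \dim\mathcal N&=\Big(N-\sum_s\frac{\nu_s(\nu_s+1)}2\Big)+\sum_{s<s'}m_sm_{s'}+(m-m_1).\end{aligned}$$

Since $n_s=\nu_s(\nu_s+1)/2$ for $s=0$ and $s=1$, the difference is (3.4).

(a) The flag of $\Theta(\zeta,d')$ is $(I+\xi)\mathcal F(\bar d)$, and $Z^*$ is analytic by Proposition 2.3. The second assertion is Lemma 3.2.

(b) We shrink $\mathcal M$ if necessary; the constants below are then uniform on $\mathcal M$. Write $d_i=\Theta(\zeta_i,d_i')$ and $\epsilon=\|d_1-d_2\|$. Then $\|\zeta_1-\zeta_2\|+\|d_1'-d_2'\|=O(\epsilon)$. By (2.1), it suffices to compare the KKT sets of $d_1'$ and $d_2'$.

Let $Z$ solve (2.9) for $d_1'$. Correct $X$ within $E_0$ by using (N1), keep $y$, and recompute $S$. This gives a triple $\widetilde Z$ that satisfies the linear conditions in (2.9) for $d_2'$, with

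$$\|\widetilde Z-Z\|=O\big(\epsilon(1+\|Z\|)\big).$$

By Proposition 2.3, $d_2'$ has a uniformly bounded KKT point $Z^\circ$ whose blocks $X^\circ_{\alpha\alpha}$ and $S^\circ_{\gamma\gamma}$ are uniformly positive definite. So $(\widetilde Z+\lambda Z^\circ)/(1+\lambda)$ is a KKT point of $d_2'$ for some $0\le\lambda=O(\epsilon(1+\|Z\|))$. Its distance from $Z$ is at most $\|\widetilde Z-Z\|+\lambda\|Z^\circ-Z\|$, which proves (3.5). The last assertion holds because the convex set $\mathrm{KKT}(d)$ has the constant dimension $f_0+m_1$.

(c) Part (a) gives (i) $\Leftrightarrow$ (ii), and Proposition 2.3 gives (i) $\Rightarrow$ (iii). Assume (iii). Each condition in (2.10) then says that certain Taylor coefficients in $t$ vanish, and these coefficients are continuous in $p$. So all four subspaces in (2.10) have closed graphs as functions of $p$.

Suppose that $p_j\to0$ and that $\mathcal F_s(d(p_j))$ converges to a subspace $V$. Then $V\subseteq\mathcal F_s(\bar d)$ and $V^\perp\subseteq\mathcal F_s(\bar d)^\perp$, so $V=\mathcal F_s(\bar d)$. By compactness, $\mathcal F_s$ is continuous at $p=0$, and its dimension is constant nearby. The same holds for $\mathcal G_s$. Only finitely many values of $s$ matter, by Proposition 2.2. This proves (ii). □

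**REMARK 3.4.** By part (a), the graph of $\mathcal F$ over $\Sigma_\tau$ is an analytic manifold. Thus $\Sigma_\tau$ is an injectively immersed analytic manifold of codimension $c(\tau)$, and statements along a stratum refer to this manifold structure. We do not claim that the strata are embedded, or that they satisfy a frontier or Whitney condition.

Formula (3.4) vanishes exactly when the KKT point is unique and strictly complementary, in agreement with the genericity results of [1].

In the strongly regular case of [7], the residual of the nonsmooth KKT equation along the path is $O(\sqrt\mu)$. Hence $\|Z(d,\mu)-Z^*(d)\|=O(\sqrt\mu)$, and Proposition 2.3(b) forces $w_i=1/2$ on $\beta$. Primal nondegeneracy gives $m_{3/4}=m_1=0$, and dual nondegeneracy gives $f_0=f_{1/4}=0$. So the flag reduces to the partition $(\alpha,\beta,\gamma)$ of [7], and $c(\tau)=|\beta|(|\beta|+1)/2$.

The following example shows that ranks cannot replace the type in general.

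**EXAMPLE 3.5.** Constrain $X\in\mathcal S^5$ to be block diagonal, with a Hankel block $Y=(x_{i+j})_{i,j=0}^2$ and a block $W\in\mathcal S^2$. For a parameter $r$, minimize $W_{22}$ subject to $X\succeq0$ and

$$x_0=1,\qquad W_{11}=1,\qquad W_{12}=x_4-4r^3x_1+3r^4.$$

We have $W_{12}=u^TYu+2r^2v^TYv$, where $u=(-r^2,0,1)^T$ and $v=(-r,1,0)^T$. It follows, using the Hankel structure when $r=0$, that the unique solution is $W=e_1e_1^T$ and $x_i=r^i$.

In the dual, complementarity forces the multipliers of the two constraints on $W$ to vanish. Semidefiniteness and complementarity then force the other multipliers to vanish, so $S=C$. For every $r$, the KKT point is therefore unique, with $\operatorname{rank}X=2$ and $\operatorname{rank}S=1$. Yet near $r=0$ the data move by $O(|r|^3)$, while the solution moves by at least $|r|$.

## 4. The Codimension of High Singularity Degree.

Consider a feasible system $\mathcal AX=b$, $X\succeq0$. A *facial reduction step* on a subspace $V\subseteq\Re^n$ chooses $u$ with $b^Tu=0$ such that the quadratic form $\mathcal A^*u$ is positive semidefinite and nonzero on $V$. It then replaces $V$ by the null space of this restricted form. The *singularity degree* [22] is the least number of steps that lead from $\Re^n$ to the range of a maximum rank feasible matrix. The system (1.4) has singularity degree $n-1$.

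Sremac, Woerdeman and Wolkowicz [21] related the singularity degree to the decay rates of eigenvalues along a central path. We combine a relation of this kind with formula (3.4).

**THEOREM 4.1.** *For all $n$, $m$ and $k\ge1$, the feasible systems $(\mathcal A,b)$ with $\mathcal A$ onto and singularity degree greater than $k$ lie in a semialgebraic set of codimension at least $k^3/12$.*

*Proof.* For such a system, $(\mathcal A,b,0)$ is solvable and every feasible matrix is optimal. Let $\tau$ be its type, and let $v_1<\dots<v_h$ be the distinct fractional weights.

We first show that $h\ge k$ and $m_1\ge1$. Pass to a normal form, which does not change the singularity degree. The new matrix $C$ lies in both $E_1$ and the range of $\mathcal A^*$. By (2.5), it is a combination of the $A_l$ with $a_l=1$.

Take $S$ from (N3). For every positive weight $s$, there is then a vector $u$ supported on $\{l:a_l=s\}$ with $(\mathcal A^0)^*u=\pi_sS$. We have $b^Tu=0$. On $\operatorname{span}\{e_i:w_i\le s\}$, the only nonzero block of $\mathcal A^*u$ is the positive definite block of $S$ on $\{i:w_i=s\}$. So one facial reduction step removes these indices. By Proposition 2.3(c), the process is complete once only $\alpha$ remains.

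The singularity degree is thus at most $h+1$, and so $h\ge k\ge1$. By (T2), $1$ is a weight. Then $\pi_1S\ne0$ gives $m_1\ge1$.

Let $\mathcal B_\tau=\{(\mathcal A,b):(\mathcal A,b,0)\in\Sigma_\tau\}$. In a normal form, the type is unchanged if we add to $C$ a small element of $E_1$ and any element of the range of $\mathcal A^*$. So each fiber of $\Sigma_\tau$ over $\mathcal B_\tau$ has dimension at least

$$n_1+m-m_1=N-\sum_{s<1}f_s.$$

Since $m_1\ge1$, the terms of (3.4) with $s'=1$ contribute at least $\sum_{s<1}f_s$. Therefore

$$\operatorname{codim}\mathcal B_\tau\ \ge\ c(\tau)-\sum_{s<1}f_s\ \ge\ h+\sum_{s<s'<1}f_sm_{s'}. \tag{4.1}$$

It remains to estimate the last sum. Let $\chi_s=1$ if $s$ is a fractional weight, and $\chi_s=0$ otherwise. Put

$$\phi(s)=\min\big\{\#\{i:v_i<s\},\ \#\{i:v_i>s\}\big\}.$$

By (T1) and (T2), both $f_s-\chi_s$ and $m_s-\chi_s$ are nonnegative. Expanding the products in these terms gives

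$$\sum_{s<s'<1}f_sm_{s'}\ge\binom h2+\sum_s(n_s-2\chi_s)\phi(s).$$

Each pair $i\le j$ contributes at least one dimension to the level $(v_i+v_j)/2$. For $i<j$, the value of $\phi$ at this level is at least $\min\{i,h+1-j\}$. Also $\sum_i\phi(v_i)\le\binom h2$. Hence

$$\sum_{s<s'<1}f_sm_{s'}\ge\sum_{i<j}\min\{i,h+1-j\}=\binom h2+\binom{h-2}2+\cdots\ge\frac12\binom{h+1}3=\frac{h^3-h}{12}.$$

By (4.1), $\operatorname{codim}\mathcal B_\tau\ge k^3/12$. Taking the union over the finitely many types completes the proof. □

No bound independent of $n$ and $m$ has a higher order. Indeed, for $n=m=k+2$ the system (1.4) has singularity degree $k+1$, and the whole space of pairs $(\mathcal A,b)$ has dimension $k^3/2+O(k^2)$.

Almost every constant translate of a continuously differentiable family with $r$ parameters misses a given semialgebraic set of codimension greater than $r$. After such a translation, every feasible member with $\mathcal A$ onto therefore has singularity degree at most $1+(12r)^{1/3}$.

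## 5. Recovery from Inexact Data.

Suppose that a solvable problem $d$ is known only through an approximation $\tilde d$, which need not be solvable. We read the type from one point of the path of $\tilde d$, and then use (3.1) to return to the stratum of $d$. Below, $\dagger$ denotes the Moore-Penrose inverse.

**Algorithm I (Return to the Stratum)**

Step 0. Take $\tilde d\in\mathcal D$ and $\mu\in(0,1)$ as input.

Step 1. Compute $(X,y,S)=Z(\tilde d,\mu)$. Compute spectral decompositions $X=P\operatorname{diag}(\lambda_i)P^T$ and $B(\tilde d,\mu)=U\operatorname{diag}(\sigma_k)U^T$, with nonincreasing eigenvalues.

Step 2. Obtain $w_i$ and $a_k$ by rounding $\log\lambda_i/\log\mu$ and $\log\sigma_k/(2\log\mu)$ to the nearest fractions in $[0,1]$ with denominator at most $2^n$. Set $g_0=(P,U,y)$, $\tilde d'=\tilde d^{g_0}$ and $\zeta^0=0$.

Step 3. For $j=0,1,\dots$, set $g_j=g_0\,g(\zeta^j)$ and compute

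$$d_j=\big(\Pi_+(\tilde d^{g_j})\big)^{g_j^{-1}},\qquad\zeta^{j+1}=\zeta^j-\Psi'_\zeta(\zeta^j,\tilde d')^\dagger\,\Psi(\zeta^j,\tilde d').$$

**THEOREM 5.1.** *Let $d$ be solvable, and let $\mathcal M$ be the manifold through $d$ given by Theorem 3.3. There are constants $\mu_0>0$ and $\kappa$, depending on $d$, with the following property. If $0<\mu\le\mu_0$ and $\|\tilde d-d\|\le\delta\le\mu^2$, then Algorithm I is well defined and finds the type of $d$. Moreover, every $d_j$ lies in $\mathcal M$, is brought to a normal form by $g_j$, and satisfies*

$$\|d_j-d\|+\operatorname{dist}\big(\mathcal F(d_j),\mathcal F(d)\big)+\|Z^*(d_j)-Z^*(d)\|\le\kappa\big(\delta+2^{-2^j}\big). \tag{5.1}$$

*Proof.* It suffices to show that every sequence of admissible triples $(\tilde d,\delta,\mu)$ with $\mu\to0$ has a subsequence on which the conclusions hold with one constant $\kappa$.

Let $g^*=(P^*,U^*,y^*)$ be given by Proposition 2.4. Form the scaled data (2.7) for both $d$ and $\tilde d$, using $g^*$ and the type of $d$. All degrees in (2.4) are at least $-1$, so the two sets of scaled data differ by $O(\delta/\mu)=O(\mu)$. They therefore have the same strictly feasible limit (2.8). Hence $Z(\tilde d,\mu)$ exists for small $\mu$, and

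$$X\asymp P^*D^2(P^*)^T,\qquad B\asymp U^*\Delta^2(U^*)^T,\qquad y\to y^*. \tag{5.2}$$

In particular, $\lambda_i\asymp\mu^{w_i}$ and $\sigma_k\asymp\mu^{2a_k}$. By Proposition 2.2, Step 2 eventually returns the exact type.

Pass to a subsequence on which $g_0\to\bar g=(\overline P,\overline U,y^*)$. By (5.2),

$$\mu^{w_l}\langle P^*e_l,Pe_i\rangle^2=O(\lambda_i)=O(\mu^{w_i}).$$

So the orthogonal matrix $(P^*)^T\overline P$ is block triangular with respect to $w$, and hence block diagonal. Likewise, $(U^*)^T\overline U$ is block diagonal with respect to $a$. Such block diagonal transformations preserve the degrees and (N1)-(N3). Therefore $d^{\bar g}$ is a normal form.

The data $d^{g_0}$ have the type of $d$ and converge to $d^{\bar g}$, together with their flags. By Lemma 3.2, there are $\zeta^*\to0$ with $\Psi(\zeta^*,d^{g_0})=0$. Thus $\|\Psi(\zeta^*,\tilde d')\|=O(\delta)$.

By Proposition 3.1, the matrix $M_j=\Psi'_\zeta(\zeta^j,\tilde d')$ is injective, with uniformly bounded $M_j^\dagger$, as long as $\zeta^j$ stays in a fixed small ball. In that case

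$$\zeta^{j+1}-\zeta^*=M_j^\dagger\big[M_j(\zeta^j-\zeta^*)-\Psi(\zeta^j,\tilde d')+\Psi(\zeta^*,\tilde d')\big]-M_j^\dagger\Psi(\zeta^*,\tilde d').$$

So $\epsilon_j=\|\zeta^j-\zeta^*\|$ satisfies $\epsilon_{j+1}\le c(\epsilon_j^2+\delta)$ for a constant $c$. Both $\epsilon_0$ and $\delta$ tend to zero along the sequence. Far enough along it, induction on $j$ gives

$$\epsilon_j\le\max\{\epsilon_0,2c\delta\},\qquad c\,\epsilon_j\le2^{-2^j-1}+2c^2\delta. \tag{5.3}$$

In particular, the iterates remain in the ball.

Put $g_\star=g_0\,g(\zeta^*)$, so that $d^{g_\star}\in\mathcal D_+$. The pairs $(g_j,\Pi_+(\tilde d^{g_j}))$ and $(g_\star,d^{g_\star})$ differ by $O(\delta+\epsilon_j)$. By (5.3), both tend to $(\bar g,d^{\bar g})$, uniformly in $j$. For $(g,d')$ near this limit with $d'\in\mathcal D_+$, the data $d'$ are a normal form. By Proposition 2.3, the problem $(d')^{g^{-1}}$, its flag, and its point $Z^*$ are analytic in $(g,d')$. Together with (5.3), this proves (5.1). Finally, $d_j\in\mathcal M$ by Theorem 3.3(a). □

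Given a sufficiently small error bound $\delta$, one may take $\mu=\sqrt\delta$. Then $O(\log\log(1/\delta))$ iterations of Step 3 reach the accuracy $O(\delta)$. The point $Z^*(d_j)$ is read from the center of the strictly feasible problem (2.8), through (2.1) and (2.6), so no degenerate problem has to be solved. By (3.5), every bounded part of the KKT set is recovered to the same order.

For $C=0$, the theorem recovers the minimal face containing the feasible set with error $O(\delta)$, whatever the singularity degree. For (1.4), it replaces the error $\delta^{2^{1-n}}$ by $O(\delta)$. The result is asymptotic: Step 2 must separate fractions that can be exponentially close, so $\mu_0$ may be extremely small.

## 6. Conclusions.

Constraint nondegeneracy characterizes the Lipschitz stability of a unique KKT point under all small perturbations. We have shown that no such condition is needed for stability along the stratum of a solvable problem. The strata can be listed, their codimensions are given by (3.4), and they are described locally by cubic equations with an injective Jacobian. This gave a cubic lower bound on the codimension of high singularity degree, and recovery from inexact data with linear error.

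Two questions remain open here. One is the sharp constant in Theorem 4.1. The other is whether the type can be identified reliably at moderate values of $\mu$, which would decide the practical value of Algorithm I.
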